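# Dependent Point Finding on Compact Priority Search *k*d-trees: A Counting Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Density peaks clustering links every point to its dependent point, the nearest point of higher density. Huang, Yu and Shun showed that, in constant dimension, a priority search *k*d-tree can be built and all dependent points found in $O(n\log n)$ average-case work, $O(n^2)$ worst-case work, $O(\log n\log\log n)$ span and $O(n)$ space. Their average-case analysis assumes that the cells of the tree have bounded aspect ratio, and makes two further assumptions about how the points are distributed.

We give a short proof of this theorem that uses no probability. It needs only the assumption on aspect ratios, for the cells cut out by the splitting hyperplanes, and allows $O(\log n)$ exceptional cells at the top of the tree. Under that assumption the work is $O(n\log n)$ for every input. The proof is one packing lemma followed by double counting.

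## 1 Introduction

Density peaks clustering (DPC) [13] groups points around the local maxima of their density. It has three steps:

1. Estimate the density at each point.
2. Link each point to its nearest neighbor of higher density, called its dependent point.
3. Delete the long links and report the components that remain.

Step 2 is hard to parallelize because every point searches a different subset of the data. Huang, Yu and Shun [11] serve all of these searches with one static structure, the priority search *k*d-tree. Their main theorem [11, Section 4.3] gives the bounds quoted in the abstract.

Most of their proof concerns the average-case work [11, Appendix B]. It treats one query at a time, and models the points of higher density as a sample from a locally uniform distribution. It uses beta distributions to estimate the expected volumes of several regions around the query, and then counts two types of leaf cells.

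In this paper we count the work of all queries together. Surround each cell by a ball whose radius is three times the cell's diameter. A query can enter a node only if one of two such balls contains the center of the other. If the cells have bounded aspect ratio, no point lies in more than $O(\log n)$ of the balls. The $n$ centers therefore account for $O(n\log n)$ work.

Our contributions are as follows:

1. We prove the theorem of [11] by this counting argument (Theorem 4.3).
2. We remove both distributional assumptions. Given the assumption on cells (Definition 2), the $O(n\log n)$ bound is deterministic and holds for arbitrary density values.

Our bound is on the total work, as in their theorem. We do not reprove their auxiliary bounds for a single query or for $K$ nearest neighbors. Like them, we assume the condition on cells and do not derive it for a particular distribution.

## 2 Related Work

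### 2.1 *k*d-trees and nearest neighbor queries

The analysis in [11] adapts that of Friedman, Bentley and Finkel [9], of which Skrodzki [14] gives an exposition. Blelloch and Dobson [5] and Bazzani and Dasgupta [4] give other bounds for trees without priorities.

Our tools come from worst-case geometric algorithms. Packing boxes of bounded aspect ratio is central to Arya et al. [3]. Charging all nearest neighbor searches together to nearby pairs of boxes is the idea behind the algorithms of Vaidya [15] and of Callahan and Kosaraju [6]. Closest to our argument are the analyses that pay $O(1)$ per point at each distance scale, such as those of Har-Peled and Mendel [10] and Varadarajan [16]. We add two observations. The heap order supplies a suitable search radius, and the assumption on cells already limits the number of scales to $O(\log n)$.

### 2.2 Density peaks clustering

Amagata and Hara [2] find dependent points by inserting points into a *k*d-tree one at a time. The priority search *k*d-tree of [11], which generalizes McCreight's priority search tree [12], removes this sequential step. The data structure and the plan of fixing a radius before searching in parallel are both taken from [11]. Later work [18] uses approximate nearest neighbor search instead. We know of no other proof of the theorem considered here.

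## 3 Preliminaries

Let $P$ be a set of $n$ points in $\mathbb R^d$, where $d$ is a constant, and let $D$ denote Euclidean distance. Each point $x$ has a **priority** $\gamma(x)$, which in DPC is its density. Ties in priorities and in coordinates are broken by index.

**Definition 1.** The **dependent point** $\lambda(x)$ is a nearest point to $x$ among the points of $P$ with priority higher than $\gamma(x)$. The point of highest priority has none.

### 3.1 Model of Computation

We use the work-span model with the conventions of [11]. A parallel loop adds $O(1)$ span. The operation WRITE-MIN, which keeps the smallest value written to a location, takes $O(1)$ work and span. Space bounds do not include the scheduler's call stacks.

### 3.2 Relevant Techniques

**Priority search *k*d-trees.** Each node $v$ of the tree $T$ has a set of points and a closed axis-parallel box $C_v$ containing them, called its **cell**. The root has $P$ and its bounding box. Node $v$ stores the point $x_v$ of highest priority in its set.

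If at least two points remain, a hyperplane through their median, perpendicular to the longest side of $C_v$, divides them evenly between two children. The two parts of $C_v$ are the children's cells. If one point remains, it goes to an only child, which is a leaf with the same cell.

Thus $T$ has $n$ nodes and height at most $\log_2 n$, and priorities decrease from parent to child. We write $s_v$ for the diameter of $C_v$.

The preliminaries of [11] also use the word "cell" for the tight bounding box of a node's points. We follow their average-case analysis, in which sibling cells are adjacent and the leaf cells divide up space. Pruning with tight boxes in the same tree can only shorten the searches below.

**Construction.** The tree can be built in $O(n\log n)$ work, $O(\log n\log\log n)$ span and $O(n)$ space. In [11] this is taken from the *k*d-tree construction of [17, Theorem 1], since finding a maximum at each node costs no more than splitting it. We were unable to verify the span analysis in [17], so Appendix A proves the construction bound directly, with span $O(\log n)$. The appendix is independent of the analysis of the searches, and a reader who accepts the cited bound can skip it.

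## 4 Priority Search *k*d-tree-based Dependent Point Finding

### 4.1 Compact Trees

Fix constants $\alpha\ge2$ and $\beta\geq 0$. A box is **compact** if its sides are positive and the longest is at most $\alpha$ times the shortest.

**Definition 2.** The tree $T$ is **compact** if all of its cells are compact, except possibly those of a set $E$ of at most $\beta\log n$ nodes. We require that each node of $E$ has two children and that $E$ is closed under taking parents.

The assumptions of [11, Appendix B] imply that $T$ is compact. For a given query, they call the points of higher priority *active*. Queries with $O(\log n)$ active points are handled by brute force. For every other query, their Assumption 2 says that a node with at most one active point has a compact cell.

Apply this to the highest-priority query of the second kind, which has $O(\log n)$ active points. Let $E$ consist of the nodes that have two children and store one of these points. This set is closed under taking parents. A node outside $E$ either has no active point in its subtree, or is a leaf, or shares its cell with a leaf. In each case its cell is compact.

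We do not use their Assumptions 3 and 4, on local uniformity and on the balance of active points between siblings.

### 4.2 Parallel Dependent Point Finding

Every query point is itself stored in $T$, and the point stored at its parent has higher priority. The distance between the two is therefore an upper bound on the distance to the dependent point. Algorithm 1 searches within that radius.

**Algorithm 1** Parallel dependent point finding for $d\ge2$

```
1: procedure DEPENDENT-POINTS(P, γ)
2:     build T and set best[x] ← (∞, none) for all x in P
3:     parfor each non-root node w, with parent v, do
4:         SEARCH(root, x_w, D(x_w, x_v))

5: procedure SEARCH(u, x, r)
6:     if γ(x_u) > γ(x) and D(x, C_u) ≤ r then
7:         WRITE-MIN(best[x], (D(x, x_u), x_u))
8:         parfor each child u' of u do SEARCH(u', x, r)
```

We say that a search **enters** $u$ if the test on Line 6 succeeds.

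**Correctness and worst-case cost.** Only points of priority higher than $\gamma(x)$ are written to $\mathrm{best}[x]$. Consider the path from the root to the node storing $\lambda(x)$. Each node on it stores a point of priority higher than $\gamma(x)$, and its cell contains $\lambda(x)$, which is within distance $r$ of $x$. The search thus enters the whole path, and $\mathrm{best}[x]$ ends up holding a dependent point.

The work of a search is proportional to one plus the number of nodes that it enters, so it is $O(n)$. Its span is $O(\log n)$, by the height of $T$.

**Analysis for compact trees.** Let $B_v$ be the closed ball of radius $3s_v$ centered at $x_v$.

**Lemma 4.1.** *If $d\ge2$ and $T$ is compact, then every point $p\in\mathbb R^d$ lies in $O(\log n)$ of the balls $B_v$.*

*Proof.* The nodes of $E$ contribute $O(\log n)$ balls, so we consider only the other nodes. Suppose that $v\notin E$ has two children. Since $d\ge2$, some side of $C_v$ is not cut; let $a$ be its length. The side that is cut has length at most $\alpha a$ in $C_v$, and at least $a/\alpha$ in each child's cell. Setting $\eta=\alpha^{-2}$, we conclude that

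$$\text{each child has between } \eta \text{ and } 1-\eta \text{ times the volume of } C_v. \tag{1}$$

Put $v$ in class $i\in\mathbb Z$ if $(1-\eta)^{i+1}<\operatorname{vol}(C_v)\le(1-\eta)^i$.

*Each class contributes $O(1)$ balls containing $p$.* Let $V=(1-\eta)^i$. By (1), two nodes of class $i$ have cells with disjoint interiors, unless one is the only child of the other. By compactness, each node of the class has $s_v\le\alpha\sqrt d\,V^{1/d}$. If $p\in B_v$, then all of $C_v$ is within distance $4s_v$ of $p$, and so lies in the cube of side $8\alpha\sqrt d\,V^{1/d}$ centered at $p$. Comparing volumes, there are at most $2(8\alpha\sqrt d)^d/(1-\eta)$ such nodes.

*There are $O(\log n)$ nonempty classes.* It suffices to show that all volumes are within a factor $n^{O(1)}$ of each other. By (1), each cell has at least $\eta^{\log_2n}$ times the volume of its topmost ancestor outside $E$. If $E$ is empty, that ancestor is the root and we are done.

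Otherwise, the topmost nodes outside $E$ cut the root cell into $|E|+1=O(\log n)$ compact pieces. Their volumes are within a factor $n^{O(1)}$ of each other by the following claim. If a box is cut recursively into $k$ compact pieces, then its longest side $L$ is at most $\sigma_k=(2\alpha)^k/2$ times the shortest side $\ell$ among the pieces.

For $k=1$ the claim is compactness. For $k>1$, the first cut leaves two boxes with parameters $(k_1,L_1,\ell_1)$ and $(k_2,L_2,\ell_2)$, where $\ell=\ell_1\le\ell_2$. These boxes share a side length, so $\ell_2\le L_1$. By induction,

$$L\le L_1+L_2\le(1+\sigma_{k_2})L_1\le2\sigma_{k_1}\sigma_{k_2}\ell=\sigma_k\ell.\qquad\square$$

**Lemma 4.2.** *If $d\ge2$ and $T$ is compact, then the searches of Algorithm 1 enter $O(n\log n)$ nodes in total.*

*Proof.* Let $w$ be a child of $v$. The search for $x_w$ has radius $r=D(x_v,x_w)\le s_v$, because both points lie in $C_v$. If it enters $u$, then

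$$D(x_v,x_u)\le D(x_v,x_w)+D(x_w,C_u)+s_u\le2s_v+s_u\le3\max(s_v,s_u).$$

Hence $x_u\in B_v$ or $x_v\in B_u$. Applying Lemma 4.1 to each of the $n$ stored points shows that only $O(n\log n)$ pairs $(v,u)$ have this property. Each pair arises from at most two choices of $w$. $\square$

**One dimension.** For $d=1$ the cells are intervals, and we replace the search by the usual walk in a priority search tree [12]. Call a node active if it stores a point of priority higher than $\gamma(x_w)$. Every active node lies on the path from the root to $w$, or in a subtree hanging off that path above $w$.

On each side of $x_w$, take the nearest hanging subtree whose root is active, and descend from its root, always moving to the active child nearer to $x_w$. Every active point in a subtree that we skip is at least as far from $x_w$ as a point that we visit. A dependent point is therefore stored on one of these three paths, and we find it in $O(\log n)$ work with no assumption on $T$.

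Adding the cost of construction to the cost of the searches gives the theorem.

**Theorem 4.3.** *For $n$ points in constant dimension, a priority search kd-tree can be built and all dependent points found in $O(n^2)$ work, $O(\log n\log\log n)$ span and $O(n)$ space in the worst case. Whenever the tree is compact, the work is $O(n\log n)$. In particular, the average-case work is $O(n\log n)$ under the assumptions of [11].*

With the construction in Appendix A, the span is in fact $O(\log n)$.

## 5 Conclusion

We showed that the $O(n\log n)$ work bound for dependent point finding follows from the shapes of the cells alone, by a packing argument and double counting. A natural next question is how many non-compact cells can be tolerated near the leaves, where medians are taken over few points.

## Appendix A. Construction Complexity of Priority Search *k*d-trees

This appendix replaces the citation of [17] in Section 3.2, and makes no assumption on the input. It combines the grid of point counts of Agarwal et al. [1] with the idea of discarding points far from the sought rank, as in Floyd and Rivest [8].

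We use the fact that $m$ items can be sorted in $O(m\log m)$ work, $O(\log m)$ span and $O(m)$ space [7]. We show that the top $k=\lfloor c\log_2m\rfloor$ levels of a tree on $m$ points can be built within the same bounds, for a small constant $c>0$ and all sufficiently large $m$. The remaining subtrees have at most $m^{1-c/2}$ points each. Recursing on them in parallel gives geometric sums, for a total of $O(n\log n)$ work and $O(\log n)$ span in $O(n)$ space.

**Cuts.** Give each point $d+1$ keys: its coordinates and its negated priority. A *cut* $(j,t)$ divides its input set into a *low output*, consisting of the $t$ smallest points in key $j$, and a *high output*, consisting of the rest. The $t$-th smallest point is its *pivot*.

A node of $T$ is a cut with $t=1$ in the priority key, followed by a halving cut in some coordinate. The values of $t$ are known in advance but the coordinates are not, so we try all $d$ coordinates at each node. This gives a tree of $M=O((2d)^k)$ cuts in $2k$ levels, in which each cut takes an output of its parent as input.

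It suffices to find all pivots. We can then read off the true $k$ levels by following the longest sides from the root, route each point through them, and sort the points by subtree. Let $g=\lfloor m^{1/(2d+2)}\rfloor$, and choose $c$ so that $8kM\le\sqrt g$ for large $m$.

**Rounds.** Suppose that $N$ points remain, where initially $N=m$. Divide the order of each key into at most $g$ *slabs* of at most $b=\lceil N/g\rceil$ consecutive points. This defines at most $g^{d+1}\le\sqrt m$ grid boxes. A *block* is a product of $d+1$ intervals of slabs. After sorting and taking prefix sums over the grid, we can count the points of any block in $O(1)$ work.

If $N\le g$, the slabs are single points, so every input and output is a block. We find the pivots from the top down, testing all slabs in parallel at each cut. This takes $O(1)$ span per level.

If $N>g$, a similar pass gives each cut at depth $i$ a block that contains only points of its input and misses at most $u=ib$ of them. The root gets the whole grid. For the low output of a cut $(j,t)$, restrict the cut's block to the longest initial run of $j$-slabs holding fewer than $t-u$ points, or to the empty run if $t\le u$.

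The points of this run have rank less than $t$ in the input, so they belong to the low output and none is the pivot. By maximality there are at least $t-u-b$ of them, so at most $u+b$ points of the low output are missed. The high output is treated symmetrically, with a final run and with the size of that output in place of $t$.

Call a point *lost* at a cut if it is in the cut's block but in neither output's block. Each cut loses at most $2(u+b)\le4kb$ points. A point that is never lost lies in an output block of every cut that it reaches, so it is not a pivot. Delete all such points, and decrease each $t$ by the number deleted from the corresponding low block. This preserves every pivot.

Whether a point is lost depends only on its grid box. The deletions can thus be computed from the at most $M\sqrt m\le m$ pairs of a cut and a grid box. Afterwards, at most $4kM\lceil N/g\rceil\le N/\sqrt g$ points remain. Since $g=m^{\Omega(1)}$, there are $O(1)$ rounds, each taking $O(m\log m)$ work, $O(\log m)$ span and $O(m)$ space. $\square$
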